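\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{Concavity in the covariance for correlated normal maxima\\ with prescribed selection probabilities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the curvature of normal maxima, and of cut-offs controlling the family wise error rate (FWER), as functions of the correlations. Select one coordinate of a centred normal vector, with prescribed selection probabilities, so as to maximize its expectation. We prove that the optimal value and its square are concave functions of the covariance matrix, in every dimension. In particular, the squared expected maximum is concave on the covariances invariant under a given transitive permutation group. The proof uses the Hodge--Riemann relation of degree two for simple polytopes.

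For one-sided tests with any known nonsingular correlation matrix, we obtain cut-offs with FWER $\alpha$ whose mean is at most the level $\alpha/e$ cut-off of the equicorrelated model with the same average correlation. The theorem also shows that the mean square overlap of the Sherrington--Kirkpatrick model without external field is monotone in the temperature at every system size, and it gives a Gaussian multi-bubble inequality with Euclidean weights for polyhedral partitions. Separately, we show that the squared exact one-sided cut-off of the equicorrelated model is concave in $\rho\in[0,1]$ for every number of tests and every $\alpha\le 1/2$.
\end{abstract}

\section{Introduction}

When many hypotheses are tested on the same data, the test statistics are usually correlated. The procedures of Bonferroni and Holm \cite{Holm} control the FWER whatever the dependence, and they can be very conservative as a result. Correcting them for normal statistics requires knowing how the maximum of a normal vector depends on its correlation matrix.

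The first derivative is classical. Plackett \cite{Plackett} computed it, and its sign gives Slepian's inequality \cite{Slepian}. This compares two matrices only when one dominates the other entry by entry. Interpolating between models, or replacing unequal correlations by their average as is done in practice \cite{HT}, calls for the second derivative.

Das and Bhandari \cite{DB} studied the second derivative under a common correlation $\rho$. They argued that Bonferroni's FWER is asymptotically convex in $\rho$ and deduced the asymptotic bound $\alpha(1-\rho)$. Dey and Bhandari \cite{DeyB} then showed that the limit is zero for each $\rho>0$, so the limit says little about curvature for finitely many tests. Asymptotically exact versions of Dunnett's cut-off \cite{Dunnett} with estimated $\rho$ are given in \cite{DD,HR}. For general matrices, Mulgund \cite{Mulgund} recently proved that the regular simplex gives the stochastically largest maximum. None of these results gives a sign for the second derivative in a general direction.

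We find such a sign for every dimension, every covariance and every direction, provided that the distribution of the selected coordinate is held fixed. The resulting functional goes back to Fernique \cite{Fernique}. Under transitive symmetry it is the expected maximum, which is also the mean lifetime of a parallel system up to an additive constant. For stationary processes on a group, concavity up to a constant factor is known from the entropy integral; see Marcus and Pisier \cite{MP}. Our inequality is exact.

The main tool is a theorem of McMullen \cite{McMullen} and Timorin \cite{Timorin} on the volume of a simple polytope. Its case of degree one contains the Brunn--Minkowski inequality, and hence Pr\'ekopa's theorem \cite{Prekopa}. We apply the case of degree two to the region above the graph of a maximum of affine functions. This gives an inequality for fourth derivatives, which the heat equation turns into concavity in the covariance.

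Section 5 gives the consequences for the FWER and two consequences in other subjects. The first is that the free energy of a finite Ising spin glass with independent centred normal couplings is concave in their variances. Auffinger and Chen \cite{AC} proved concavity in the squared inverse temperature for the infinite-volume limit of mixed $p$-spin models, and a related convexity property of one spin in a hierarchical field appears in \cite{CIM}. We know of no earlier proof for general finite systems. The second is a weighted form, for polyhedral partitions, of the Gaussian multi-bubble inequality of Milman and Neeman \cite{MN}.

\section{Description of the problem}

Let $X=(X_1,\dots,X_n)$, $n\ge2$, be normal with correlation matrix $\Sigma$. The hypothesis $H_{0i}:EX_i=0$ is rejected when $X_i>c_i$. A false rejection is most likely when all the hypotheses are true, so we take $X\sim N(0,\Sigma)$ and put
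\[
\mathrm{FWER}=P(X_i>c_i\text{ for some }i).
\]
Let $c_\alpha(\Sigma)$ be the common cut-off with FWER $\alpha$, and let $\Sigma_\rho$ be the equicorrelated matrix. The standard normal density and distribution function are $\phi$ and $\Phi$.

Two examples limit what can be true. First, for fixed $n$ and a fixed common cut-off, the FWER is not convex in $\rho$ on $[0,1]$. Near $\rho=1$, already two of the tests raise it above its value at $1$ by a multiple of $\sqrt{1-\rho}$.

Second, neither $c_\alpha(\Sigma)$ nor $E\max_iX_i$ is concave on all correlation matrices when $n$ is large. Split the variables into two independent halves. In one model let the first half be independent and the second identical, and in another model reverse the roles. Both maxima are about $\sqrt{2\log n}$. The average matrix has correlation $1/2$ within each half, and its maximum is about $\sqrt{\log n}$.

In the second example the location of the maximum moves from one half to the other. We therefore fix its distribution. Let $\Sigma$ now be any positive semidefinite matrix and $X\sim N(0,\Sigma)$. Let $W$ be an independent random vector which \emph{is zero or has a log-concave density}, and put $Y=X+W$. For a probability vector $\pi$ define
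\begin{equation}\label{eq:H}
H(\Sigma,\pi)=\sup\{EY_I:\ P(I=i)=\pi_i\text{ for all }i\}.
\end{equation}
The supremum is over all joint distributions of $Y$ and a random index $I$ with these marginals.

\section{Main theorem}

\begin{theorem}\label{thm:main}
Fix $\pi$, and let $W$ be zero or have a log-concave density. Then $\Sigma\mapsto H(\Sigma,\pi)$ is concave on the positive semidefinite $n\times n$ matrices. If $W=0$, then also
\begin{equation}\label{eq:super}
H(\Sigma+\Sigma',\pi)^2\ \ge\ H(\Sigma,\pi)^2+H(\Sigma',\pi)^2,
\end{equation}
and $H^2$ is concave in $\Sigma$.
\end{theorem}

\noindent\underline{Note}. Suppose that $W=0$.
\begin{enumerate}
\item We have $H\ge0$ and $H(t\Sigma,\pi)=\sqrt t\,H(\Sigma,\pi)$. So \eqref{eq:super} is an equality for proportional matrices, and the square cannot be replaced by a higher power in the last assertion.
\item For $n=2$, the best rule selects $X_1$ when $X_1-X_2$ is large. Hence
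\begin{equation}\label{eq:two}
H(\Sigma,\pi)=\sqrt{\operatorname{Var}(X_1-X_2)}\ \phi(\Phi^{-1}(\pi_1)).
\end{equation}
\end{enumerate}

Let $\mathcal G$ be a group of permutations acting transitively on $\{1,\dots,n\}$. Call $\Sigma$ \emph{$\mathcal G$-invariant} if $\Sigma_{g(i)g(j)}=\Sigma_{ij}$ for all $g\in\mathcal G$. Examples are equicorrelated matrices, covariances of balanced nested or crossed designs, and stationary covariances on a discrete torus.

\begin{corollary}\label{cor:inv}
The functions $(E\max_iX_i)^2$ and $E\log\sum_ie^{X_i}$ are concave on the $\mathcal G$-invariant covariance matrices.
\end{corollary}

\begin{proof}
Let $W$ be zero or have independent standard Gumbel coordinates, whose density is log-concave. The index of the largest $Y_i$, with ties broken uniformly at random, is uniform by symmetry. So $H=E\max_iY_i$ for uniform $\pi$. In the Gumbel case, $E\max_i(x_i+W_i)$ equals $\log\sum_ie^{x_i}$ plus a constant.
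\end{proof}

\subsection{A dual form of $H$ and its derivatives}

Write $X=\Sigma^{1/2}\xi$ with $\xi$ standard normal. In \eqref{eq:H} we may couple $I$ with $(\xi,W)$. This gives
\begin{equation}\label{eq:cont}
\begin{aligned}
|H(\Sigma,\pi)-H(\Sigma',\pi)|&\le E\|(\Sigma^{1/2}-\Sigma'^{1/2})\xi\|_\infty,\\
|H(\Sigma,\pi)-H(\Sigma,\pi')|&\le 2(E\|Y\|_\infty^2)^{1/2}\,\|\pi-\pi'\|_1^{1/2}.
\end{aligned}
\end{equation}
For the second bound, change $I$ on an event of probability $\|\pi-\pi'\|_1/2$ and use the Cauchy--Schwarz inequality. It therefore suffices to prove concavity when $\Sigma$ is positive definite and every $\pi_i>0$. Assume this, and put
\[
u(\Sigma,h)=E\max_i(Y_i+h_i),\qquad h\in\R^n.
\]

The function $u$ is smooth, being a Gaussian convolution, and it is convex in $h$. The derivative $\partial_iu=\partial u/\partial h_i$ is the probability that $Y_i+h_i$ is the largest. Let $L=\nabla^2u$. Its rows sum to zero. For $i\ne j$, the entry $-L_{ij}$ is an integral of the positive density of $Y$ over the set where $i$ and $j$ tie for the maximum. Thus $L$ is positive definite on $\one^\perp$, where $\one=(1,\dots,1)$. We write $L^+$ for its inverse there.

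The function $u-\ip{\pi}{h}$ is constant along $\one$ and is at least $\max_ih_i-\ip{\pi}{h}-E\|Y\|_\infty$. So it has a unique minimizer in $\one^\perp$, at which $\nabla u=\pi$. Every $I$ with law $\pi$ satisfies $EY_I\le u-\ip{\pi}{h}$. At the minimizer, the index of the largest $Y_i+h_i$ has law $\pi$ and gives equality. Hence
\begin{equation}\label{eq:dual}
H(\Sigma,\pi)=\min_h\{u(\Sigma,h)-\ip{\pi}{h}\}.
\end{equation}

For a symmetric matrix $A$ let $D_A=\sum_{i,j}A_{ij}\partial_i\partial_j$. The heat equation for the normal density gives $\frac{d}{dt}u(\Sigma+tA,h)=\frac12D_Au$. The minimizer $h(t)$ for $\Sigma+tA$ is smooth by the implicit function theorem, and differentiating $\nabla u=\pi$ gives $h'=-\frac12L^+\nabla D_Au$. Consequently
\begin{align}
\frac{d}{dt}H(\Sigma+tA,\pi)&=\tfrac12D_Au=\tfrac12\tr(AL),\label{eq:first}\\
\frac{d^2}{dt^2}H(\Sigma+tA,\pi)&=\tfrac14\big(D_A^2u-\ip{\nabla D_Au}{L^+\nabla D_Au}\big).\label{eq:second}
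\end{align}

\section{Proof of the main theorem}

By \eqref{eq:second}, concavity will follow from the inequality
\begin{equation}\label{eq:key}
D_A^2u\ \le\ \ip{\nabla D_Au}{(\nabla^2u)^+\nabla D_Au}
\end{equation}
for all $h$ and all symmetric $A$. We prove it in two steps.
\begin{itemize}
\item \textbf{Step 1.} It holds at generic $h$ when $Y$ is a linear image of the uniform distribution on a simple polytope.
\item \textbf{Step 2.} It passes to the limit $Y=X+W$.
\end{itemize}

An $N$-dimensional polytope is \emph{simple} if each vertex lies on exactly $N$ facets. Let
\[
P=\{x\in\R^N:\ip{\nu_j}{x}\le y_j\text{ for all }j\}
\]
be simple, with one inequality for each facet. When the right-hand sides vary near $y$, the volume is a homogeneous polynomial $V$ of degree $N$ in them. It is constant along the \emph{translation vectors} $(\ip{\nu_j}{w})_j$, $w\in\R^N$. We use the following known result.

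\begin{theorem}[McMullen \cite{McMullen}, Timorin \cite{Timorin}]\label{thm:HR}
Let $P$, $y$ and $V$ be as above.
\begin{enumerate}
\item[(i)] If $N\ge2$, the kernel of $\nabla^2V(y)$ consists exactly of the translation vectors.
\item[(ii)] Let $N\ge4$, and let $Q$ be a homogeneous differential operator of order two with constant real coefficients. If $\nabla(QV)(y)=0$, then $Q^2V(y)\ge0$.
\end{enumerate}
\end{theorem}

The usual formulation uses the constant-coefficient operator $\Lambda=\sum_jy_j\partial_j$. It says that if $Q$ is homogeneous of order $r\le N/2$ and $\Lambda^{N-2r+1}QV\equiv0$, then $(-1)^r\Lambda^{N-2r}Q^2V\ge0$, with equality only if $QV\equiv0$. For a homogeneous polynomial $R$ of degree $s$, Euler's identity gives
\begin{equation}\label{eq:euler}
\Lambda^jR(y)=s(s-1)\cdots(s-j+1)R(y).
\end{equation}
So (ii) is the case $r=2$. Part (i) belongs to the case $r=1$ and goes back to Alexandrov.

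\subsection{Proof of step 1}

\begin{lemma}\label{lem:poly}
Let $K\subset\R^d$ be a simple polytope of dimension $d\ge3$, let $z_1,\dots,z_n\in\R^d$, and put
\[
U(h)=\int_K\max_i(\ip{z_i}{x}+h_i)\,dx.
\]
Suppose that at a given $h$ the functions $\ip{z_i}{x}+h_i$ satisfy the following conditions.
\begin{enumerate}
\item[(a)] For $0\le j\le d$, no $j+2$ of them agree at a point of a $j$-dimensional face of $K$.
\item[(b)] Each of them is strictly the largest somewhere in $K$.
\end{enumerate}
Then $U$ is a polynomial near $h$. If also $\nabla^2U(h)$ is positive definite on $\one^\perp$, then at $h$
\[
D_A^2U\le\frac{d-2}{d-1}\,\ip{\nabla D_AU}{(\nabla^2U)^+\nabla D_AU}
\quad\text{for every symmetric }A.
\]
\end{lemma}

\begin{proof}
\emph{The polytope.} Write $K=\{x:\ip{\nu_f}{x}\le k_f\}$, with one inequality for each facet $f$. Let $v(k)$ be its volume, and regard $U$ as a function of $(h,k)$. For large $T$ put
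\[
P_T=\{(x,t):\ x\in K,\ \ \ip{z_i}{x}+h_i\le t\ \text{ for all }i,\ \ t\le T\}.
\]
This polytope has dimension $N=d+1$. By (b), its facets are the $n$ lower facets, one side facet for each $f$, and the top.

It is simple. A top vertex lies over a vertex of $K$, and so on $d+1$ facets. A lower vertex lies over the relative interior of a $j$-dimensional face of $K$ for some $j$. It is then on $d-j$ side facets and, by (a), on at most $j+1$ lower facets.

Up to signs, $y=(h,k,T)$ is the vector of right-hand sides. The volume polynomial is
\[
V(h,k,T)=Tv(k)-U(h,k).
\]
In particular $U$ is a polynomial near $(h,k)$. The operator $D_A$ acts on $h$ only. At $y$ define
\[
B=\nabla^2V=\begin{pmatrix}-U_{hh}&-U_{hk}&0\\-U_{kh}&Tv_{kk}-U_{kk}&v_k\\0&v_k^{\top}&0\end{pmatrix},
\qquad
g=\nabla D_AV=-\begin{pmatrix}\nabla_hD_AU\\ \nabla_kD_AU\\0\end{pmatrix}.
\]

\emph{The Hessian for large $T$.} Translating $P_T$ by $(w,s)$ changes $h_i$ by $s-\ip{z_i}{w}$, $k_f$ by $\ip{\nu_f}{w}$, and $T$ by $s$. Let $\mathcal T$ be the space of these changes. Since $V$ is constant along $\mathcal T$, we have $B\mathcal T=0$ and $g\perp\mathcal T$. Let $E_K$ be the orthogonal complement of the translation vectors of $K$. Then $\mathcal E=\one^\perp\times E_K\times\R$ is a complement of $\mathcal T$. We regard $B$ and $g$ as a bilinear and a linear form on $\mathcal E$.

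Let $S$ multiply the three factors of $\mathcal E$ by $1$, $T^{-1/2}$ and $T^{1/2}$. As $T\to\infty$,
\[
SBS\longrightarrow\begin{pmatrix}-U_{hh}&0&0\\0&v_{kk}&v_k\\0&v_k^{\top}&0\end{pmatrix},
\qquad
Sg\longrightarrow-\begin{pmatrix}\nabla_hD_AU\\0\\0\end{pmatrix}.
\]
The limiting form is nondegenerate on $\mathcal E$. For the first block this is our assumption. Suppose that $(\eta,\tau)\in E_K\times\R$ is a null vector of the other block. Then $\ip{v_k}{\eta}=0$. Also $v_{kk}\eta+\tau v_k$ is orthogonal both to $E_K$ and to the translation vectors, so it is zero. Its inner product with $k$ is $(d-1)\ip{v_k}{\eta}+\tau\,d\,v$ by Euler's identity. Hence $\tau=0$, and then $\eta=0$ by Theorem \ref{thm:HR}(i) applied to $K$.

It follows that $B$ is invertible on $\mathcal E$ for large $T$, and that
\begin{equation}\label{eq:q}
q_T:=\ip{g}{B^{-1}g}\ \longrightarrow\ -\ip{\nabla_hD_AU}{U_{hh}^+\nabla_hD_AU}.
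\end{equation}

\emph{The operator.} Put $\beta=-B^{-1}g/(N-2)\in\mathcal E$ and $Q=D_A+\Lambda\partial_\beta$, where $\partial_\beta$ is the derivative in the direction $\beta$. By \eqref{eq:euler},
\[
\nabla(QV)(y)=g+(N-2)B\beta.
\]
This linear form vanishes on $\mathcal E$ and on $\mathcal T$, so it is zero. Theorem \ref{thm:HR}(ii) and \eqref{eq:euler} now give
\begin{align*}
0\le Q^2V(y)&=D_A^2V+2(N-3)\ip{g}{\beta}+(N-2)(N-3)\ip{\beta}{B\beta}\\
&=-D_A^2U-\frac{N-3}{N-2}\,q_T.
\end{align*}
Let $T\to\infty$ and use \eqref{eq:q}.
\end{proof}

\subsection{Proof of step 2}

Fix $h$. Lemma \ref{lem:approx} in the appendix provides linear images $Y^{(m)}$ of uniform distributions on simple polytopes $K_m$ with the following property. If $u_m(h)=E\max_i(Y_i^{(m)}+h_i)$ and $h^{(m)}\to h$, then the derivatives of $u_m$ of orders one to four at $h^{(m)}$ converge to those of $u$ at $h$.

For a $j$-dimensional face of $K_m$ and a set of $j+2$ indices, condition (a) fails only if $j+1$ differences of the $h_i$ lie in a given affine space of dimension at most $j$. So (a) holds outside finitely many hyperplanes, and we choose $h^{(m)}\to h$ satisfying it.

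For large $m$, each $\partial_iu_m(h^{(m)})$ is positive, which gives (b), and $\nabla^2u_m(h^{(m)})$ is positive definite on $\one^\perp$. Since $u_m=U/\mathrm{vol}(K_m)$, Lemma \ref{lem:poly} shows that $u_m$ satisfies \eqref{eq:key} at $h^{(m)}$. Letting $m\to\infty$ proves \eqref{eq:key}. Hence $H$ is concave.

If $W=0$, concavity and homogeneity give, for $0<t<1$,
\[
H(\Sigma+\Sigma',\pi)\ge tH\Big(\frac{\Sigma}{t},\pi\Big)+(1-t)H\Big(\frac{\Sigma'}{1-t},\pi\Big)
=\sqrt t\,H(\Sigma,\pi)+\sqrt{1-t}\,H(\Sigma',\pi).
\]
Taking the supremum over $t$ gives \eqref{eq:super}. Thus $H^2$ is superadditive and homogeneous of degree one, and so it is concave. Theorem \ref{thm:main} is proved. \qed

\section{Conclusion}

\subsection{Correlation corrections for the FWER}

Take $W=0$ and $0<\alpha<1$. Add a coordinate $X_0=0$, which stands for making no rejection. With $\pi=(1-\alpha,\alpha/n,\dots,\alpha/n)$ define
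\[
\tau_\alpha(\Sigma)=\alpha^{-1}H(0\oplus\Sigma,\pi).
\]
By Theorem \ref{thm:main}, both $\tau_\alpha$ and $\tau_\alpha^2$ are concave in $\Sigma$.

\begin{theorem}\label{thm:fwer}
Let $\Sigma$ be a correlation matrix and $M=\max_{1\le i\le n}X_i$.
\begin{enumerate}
\item[(i)] If $\Sigma$ is invariant under a transitive group, then $\tau_\alpha(\Sigma)=E[M\mid M>c_\alpha(\Sigma)]$. Used as a common cut-off, it has FWER between $\alpha/e$ and $\alpha$.
\item[(ii)] If $\Sigma$ is nonsingular and its off-diagonal entries have mean $\bar\rho$, there are cut-offs $c_1,\dots,c_n$, depending on $\Sigma$, with FWER exactly $\alpha$ and
\[
\frac1n\sum_ic_i\ \le\ \tau_\alpha(\Sigma_{\bar\rho})\ \le\ c_{\alpha/e}(\Sigma_{\bar\rho}).
\]
For $\Sigma=\Sigma_{\bar\rho}$, any cut-offs with FWER at most $\alpha$ have mean at least $c_\alpha(\Sigma_{\bar\rho})$.
\end{enumerate}
\end{theorem}

\begin{proof}
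(i) Every $I$ with law $\pi$ has $EX_I\le E[M;I\ne0]\le E[M;M>c_\alpha]$. Equality holds if $I=0$ when $M\le c_\alpha$, and $I$ is a uniformly chosen maximizer otherwise. This $I$ has law $\pi$ by symmetry.

If $\Sigma$ is nonsingular, symmetry shows that $M$ has the law of $X_1$ conditioned on the convex event $\{X_1\ge X_j\text{ for }1\le j\le n\}$. By Pr\'ekopa's theorem, $\bar F(c)=P(M>c)$ is log-concave. The same follows for singular $\Sigma$ by taking limits. Since $\bar F(M)$ is uniform, Jensen's inequality gives
\[
\log\bar F(\tau_\alpha)\ge E[\log\bar F(M)\mid M>c_\alpha]=\log\alpha-1.
\]
Also $\tau_\alpha\ge c_\alpha$, so $\bar F(\tau_\alpha)\le\alpha$.

(ii) Let $c$ minimize the smooth, convex and coercive function
\[
E\max(0,X_1-c_1,\dots,X_n-c_n)+\frac\alpha n\sum_ic_i.
\]
Let $I\in\{0,\dots,n\}$ be the position of the maximum inside the expectation. The gradient vanishes at $c$, so $P(I=i)=\alpha/n$ for $i\ge1$. Thus the FWER is $\alpha$, and
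\[
\frac\alpha n\sum_ic_i\le EX_I\le\alpha\,\tau_\alpha(\Sigma).
\]
The function $\tau_\alpha$ is concave and is unchanged by permuting the variables. Averaging $\Sigma$ over all permutations therefore gives $\tau_\alpha(\Sigma)\le\tau_\alpha(\Sigma_{\bar\rho})$. Now apply (i).

For the last claim, $P(X_i\le c_i\text{ for all }i)$ is log-concave and symmetric in $c$ under $\Sigma_{\bar\rho}$. Replacing every $c_i$ by their mean cannot decrease it.
\end{proof}

So, for a given average correlation, the equicorrelated model is least favourable for the mean cut-off, up to a factor $e$ in the level. The second example of Section 2 shows that this is false for a common cut-off.

For $\bar\rho\ge0$ there is also the explicit bound
\[
\tau_\alpha(\Sigma_{\bar\rho})\le\sqrt{2(1-\bar\rho)\log(n/\alpha)}+\sqrt{2\bar\rho\log(1/\alpha)}.
\]
To see this, write $M=\sqrt{\bar\rho}\,Z_0+\sqrt{1-\bar\rho}\,\max_{1\le i\le n}Z_i$ with independent standard normal $Z_i$. By Jensen's inequality for exponential moments, the maximum of $k$ standard normal variables has conditional mean at most $\sqrt{2\log(k/\alpha)}$ on any event of probability $\alpha$.

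Within the equicorrelated family, a separate argument gives concavity of the exact cut-off.

\begin{theorem}\label{thm:equi}
For every $n\ge2$ and $0<\alpha\le1/2$, the function $\rho\mapsto c_\alpha(\Sigma_\rho)^2$ is concave on $[0,1]$.
\end{theorem}

\begin{proof}
By continuity it suffices to take $0<\rho<1$. Let $f$ be the density of $M$ and $\psi=\log(f/\phi)$. With $1-\rho=e^{-2t}$, the law of $M$ follows the Ornstein--Uhlenbeck flow. Hence
\[
\partial_tP(M\le x)=f\psi',\qquad \partial_t\psi=\psi''+\psi'^2-x\psi'.
\]
Put $c=c_\alpha(\Sigma_\rho)$ and $b=\psi'(c)$. Then $dc/dt=-b$ and $db/dt=\psi'''-(c-b)\psi''-b$, with all derivatives of $\psi$ taken at $c$. Since $d\rho/dt=2(1-\rho)$,
\[
2(1-\rho)^2\frac{d^2(c^2)}{d\rho^2}=-c\,\psi'''-(c-b)(b-c\,\psi'').
\]
Lemma \ref{lem:skew} gives $\psi''\le0\le\psi'''$ and $c\ge b>0$. So the right side is at most zero.
\end{proof}

We have not proved concavity of the exact cut-off for other transitive families. There our result concerns $\tau_\alpha$.

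\subsection{Finite spin glasses}

For $\sigma\in\{-1,1\}^N$ and $J\subset\{1,\dots,N\}$ put $\sigma_J=\prod_{i\in J}\sigma_i$. Let
\[
X_\sigma=\sum_J\sqrt{a_J}\,\xi_J\sigma_J,
\]
where $a_J\ge0$ and the $\xi_J$ are independent standard normal variables. Brackets $\langle\cdot\rangle$ denote averages over independent samples from the Gibbs measure proportional to $e^{X_\sigma}$. The Sherrington--Kirkpatrick model without external field has $a_J=\beta^2/N$ for pairs $J$, and $a_J=0$ otherwise. The overlap of two samples is $R=N^{-1}\sum_i\sigma_i\sigma_i'$.

\begin{theorem}
For every $N$, the function $E\log\sum_\sigma e^{X_\sigma}$ is jointly concave in $(a_J)$. In the Sherrington--Kirkpatrick model without external field, $E\langle R^2\rangle$ is nondecreasing in $\beta\ge0$.
\end{theorem}

\begin{proof}
The covariance $\sum_Ja_J\sigma_J\sigma_J'$ is linear in $(a_J)$ and invariant under the transitive group of sign changes. So Corollary \ref{cor:inv} applies. In the Sherrington--Kirkpatrick model, Gaussian integration by parts shows that the derivative with respect to $\beta^2$ is
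\[
\frac1{2N}\sum_{i<j}\big(1-E\langle\sigma_i\sigma_j\rangle^2\big)=\frac N4\big(1-E\langle R^2\rangle\big).
\]
By concavity this derivative is nonincreasing.
\end{proof}

\subsection{Gaussian partitions}

Partition $\R^d$ into cells $\Omega_1,\dots,\Omega_n$, each a finite union of convex polyhedra, with standard Gaussian measures $\pi_i>0$. Let $S_{ij}$ be the integral of the standard Gaussian density over the interface between $\Omega_i$ and $\Omega_j$.

\begin{theorem}\label{thm:bubble}
Take $W=0$, and let $y_1,\dots,y_n$ be vectors in any Euclidean space, with Gram matrix $\Sigma$. Every partition as above satisfies
\[
\sum_{i<j}|y_i-y_j|\,S_{ij}\ \ge\ H(\Sigma,\pi).
\]
Equality holds if the $y_i$ are distinct points of $\R^d$ and, for some $h$, each $\Omega_i$ is the set where $\ip{y_i}{x}+h_i$ is the largest.
\end{theorem}

For the vertices of a regular simplex this is the inequality of Milman and Neeman \cite{MN}. They treat all partitions of finite perimeter and also prove uniqueness, which we do not. The identity $\Psi=\tr(\Sigma L)$ below appears in their work for that case. The semigroup argument follows the approach of Bakry and Ledoux \cite{BL} for two cells.

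\begin{proof}
For the inequality we may assume that $\Sigma$ is positive definite, by \eqref{eq:cont}. Put $\Psi(p)=H(\Sigma,p)$. For $p$ with positive entries, let $L$ be the Hessian of $u$ at the minimizer in \eqref{eq:dual}. Legendre duality gives $\nabla^2\Psi=-L^+$ on $\one^\perp$. Homogeneity and \eqref{eq:first} give $\Psi=\tr(\Sigma L)$. A concave function lies below its tangent plane, so Theorem \ref{thm:main} yields
\begin{equation}\label{eq:tangent}
H(\Sigma',p)\le\tfrac12\Psi(p)+\tfrac12\tr(\Sigma'L)\quad\text{for every covariance matrix }\Sigma'.
\end{equation}
Let $\xi$ be standard normal in $\R^d$ and coupled with an index $I$ of law $p$. Let $C$ be the $n\times d$ matrix with rows $E[\xi^\top;I=i]$. Its columns lie in $\one^\perp$. Apply \eqref{eq:tangent} to the covariance of $X'=L^+C\xi$. Both $EX'_I$ and $\tr(\Sigma'L)$ equal $\tr(C^\top L^+C)$, so
\begin{equation}\label{eq:bary}
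\tr(C^\top L^+C)\le\Psi(p).
\end{equation}

For $t>0$ put $s=\sqrt{1-e^{-2t}}$ and $p_i(t,x)=P(e^{-t}x+s\xi\in\Omega_i)$. Then $\partial_tp=\mathcal Lp$, where $\mathcal L=\Delta-x\cdot\nabla$. Also $\nabla_xp=(e^{-t}/s)\,C$, where $I$ is now the cell containing $e^{-t}x+s\xi$. By the chain rule and \eqref{eq:bary},
\[
(\partial_t-\mathcal L)\Psi(p)=\frac{e^{-2t}}{s^2}\tr(C^\top L^+C)\le\frac{1}{s}\frac{ds}{dt}\,\Psi(p).
\]
So $\Psi(p)/s$ is a smooth subsolution, bounded when $t$ is bounded away from zero. It\^o's formula along a stationary Ornstein--Uhlenbeck process shows that its Gaussian mean is nonincreasing in $t$. This mean tends to $\Psi(\pi)$ as $t\to\infty$. By Lemma \ref{lem:small}, it tends to $\sum_{i<j}|y_i-y_j|S_{ij}$ as $t\to0$. The inequality follows.

In the case of equality, let $X_i=\ip{y_i}{\xi}$. The cell $I$ containing $\xi$ maximizes $X_i+h_i$, so it attains \eqref{eq:H}. The interface between cells $i$ and $j$ is normal to $y_i-y_j$, and the divergence theorem gives $EX_I=\sum_{i<j}|y_i-y_j|S_{ij}$.
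\end{proof}

\section{Appendix}

\begin{lemma}\label{lem:approx}
Let $\Sigma$ be positive definite. There are random vectors $Y^{(m)}$, each having a density and each a linear image of the uniform distribution on a simple polytope of dimension at least three, with the convergence property stated in Section 4.2.
\end{lemma}

\begin{proof}
\emph{Approximating $W$.} If $W=0$, put $W^{(m)}=0$. Otherwise let $W$ have density $e^{-\omega}$ with $\omega$ convex. The set
\[
\{(w,x)\in\R^n\times\R^j:\ |x|\le1-\omega(w)/j\}
\]
is bounded and convex. The $w$-marginal of its uniform distribution is proportional to $(1-\omega/j)_+^j$. This is at most $e^{-\omega}$ and tends to it as $j\to\infty$. Every convex body can be approximated in volume by simple polytopes. Hence there are projections $W^{(m)}$ of uniform distributions on simple polytopes which converge weakly to $W$.

\emph{Approximating $X$.} Let $b_m$ be the density of $\sqrt{3/m}$ times a sum of $m$ independent uniform variables on $[-1,1]$. Its Fourier transform is $\chi_m(t)=\operatorname{sinc}^m(t\sqrt{3/m})$, where $\operatorname{sinc}x=(\sin x)/x$. We have $|\operatorname{sinc}'x|\le|x|/3$, and $|\operatorname{sinc}x|\le(1+\kappa x^2)^{-1/2}$ for some $\kappa>0$. So for $m\ge16$,
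\[
|\chi_m(t)|+|\chi_m'(t)|\le(1+|t|)\Big(1+\frac{3\kappa t^2}{m}\Big)^{-(m-1)/2}
\le(1+|t|)\Big(1+\frac{3\kappa t^2}{16}\Big)^{-4}.
\]
For $j\le3$, dominated convergence shows that $t^j\chi_m$ and its derivative converge in $L^2$ to $t^je^{-t^2/2}$ and its derivative. By Plancherel's theorem, $(1+|x|)(b_m^{(j)}-\phi^{(j)})\to0$ in $L^2$. Therefore $b_m^{(j)}\to\phi^{(j)}$ in $L^1$.

Let $X^{(m)}$ be $\Sigma^{1/2}$ times a vector of $n$ independent variables with density $b_m$. It is a linear image of the uniform distribution on a cube. Its density $f_m$, with all derivatives up to order three, converges in $L^1$ to the density of $X$ and its derivatives.

\emph{Convergence.} Put $Y^{(m)}=X^{(m)}+W^{(m)}$ with independent summands. A product of simple polytopes is simple, so $Y^{(m)}$ has the required form. If $\Gamma_i$ is the cone on which coordinate $i$ is the largest, then
\[
\partial_iu_m(h)=E\,G_m(W^{(m)}+h),\qquad G_m(w)=\int_{\Gamma_i}f_m(x-w)\,dx.
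\]
The functions $G_m$ and their derivatives up to order three converge uniformly to the corresponding bounded continuous functions for $X$. Since $W^{(m)}+h^{(m)}$ converges weakly to $W+h$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:skew}
In the proof of Theorem \ref{thm:equi}, $\psi'>0$, $\psi''\le0$ and $\psi'''\ge0$. Moreover $\psi'(x)\le x$ whenever $x$ is at least the median of $M$.
\end{lemma}

\begin{proof}
Conditioning on $X_1=x$ gives
\[
f(x)/\phi(x)=n\,E\,\Phi^{n-1}(y+\sqrt\rho\,Z),\qquad y=\sqrt{1-\rho}\,x,\quad Z\sim N(0,1).
\]
So $\psi'>0$, and $\psi''\le0$ by Pr\'ekopa's theorem. Also $\psi'''(x)$ is a positive multiple of the third central moment $\mu_3$ of a variable $\zeta$ with density
\[
q(w)\propto\Phi^{n-1}(w)\,e^{-(w-y)^2/(2\rho)}.
\]
The score $r=q'/q$ is strictly decreasing. It is convex because $\phi/\Phi$ is convex \cite{Sampford}.

Put $R(w)=(w-E\zeta)^2-\operatorname{Var}\zeta$, and let $\lambda$ be the affine function that agrees with $r$ at the two roots of $R$. Convexity gives $(r-\lambda)R\ge0$. Integration by parts gives $E[r(\zeta)R(\zeta)]=-ER'(\zeta)=0$. Hence $0\ge E[\lambda(\zeta)R(\zeta)]=\lambda'\mu_3$. Since $\lambda'<0$, we obtain $\mu_3\ge0$.

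Thus $(\log f)'=\psi'-x$ is convex and strictly decreasing. If $x_0$ is the mode, convexity gives $(\log f)'(x_0+a)+(\log f)'(x_0-a)\ge0$. Integrating, $f(x_0+a)\ge f(x_0-a)$ for $a\ge0$. So the median is at least $x_0$, and $\psi'-x\le0$ from the median onwards.
\end{proof}

\begin{lemma}\label{lem:small}
In the proof of Theorem \ref{thm:bubble}, the Gaussian mean of $\Psi(p(t,\cdot))/s$ tends to $\sum_{i<j}|y_i-y_j|S_{ij}$ as $t\to0$.
\end{lemma}

\begin{proof}
The interfaces lie in finitely many distinct hyperplanes. The point $x'=e^{-t}x$ has law $N(0,(1-s^2)I_d)$. Classify it by the number of these hyperplanes within distance $s^{3/4}$. The points near at least two have probability $O(s^{3/2})$, and they contribute $o(1)$ because $\Psi$ is bounded.

The probability $P(|s\xi|>s^{3/4})$ tends to zero faster than any power of $s$. By \eqref{eq:cont}, the partition outside the ball of radius $s^{3/4}$ about $x'$ therefore affects $\Psi(p)$ by $o(s)$, uniformly. If no hyperplane is near, this ball lies in one cell and $\Psi(p)=o(s)$.

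Suppose that exactly one hyperplane is near, at signed distance $\delta$, with cells $i$ and $j$ on its two sides (possibly $i=j$). Then \eqref{eq:two} gives $\Psi(p)=|y_i-y_j|\,\phi(\delta/s)+o(s)$. Substitute $\delta=sr$, integrate over $r$ and over the hyperplane, and apply dominated convergence. Summing over the hyperplanes gives the limit.
\end{proof}

\section{Checks in closed form}

Inequality \eqref{eq:key} says that $\min_b(D_A+\partial_b)^2u\le0$. The following cases can be computed by hand. They are not used in the proofs.
\begin{enumerate}
\item For $n=2$, let $f$ be the density of $Y_1-Y_2$. Then \eqref{eq:key} reads $ff''\le f'^2$, which is Pr\'ekopa's theorem. Lemma \ref{lem:poly} becomes the differential form of Brunn's theorem that $f^{1/(d-1)}$ is concave, so its constant is sharp.
\item For independent standard Gumbel variables, $u=\log\sum_ie^{h_i}$ plus a constant. The left side of \eqref{eq:key} minus the right side is $-2\tr(ALAL)\le0$.
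\item For four independent standard exponential variables and $a_j=e^{h_j-h_1}<1$, $j=2,3,4$,
\[
u=h_1+1+\tfrac12(a_2+a_3+a_4)-\tfrac16(a_2a_3+a_2a_4+a_3a_4)+\tfrac1{12}a_2a_3a_4.
\]
Take $D_A=\partial_2\partial_3+\partial_2\partial_4+\partial_3\partial_4$ and $b=(0,\theta,\theta,\theta)$. As $h\to0$, the quantity $(D_A+\partial_b)^2u$ tends to $(\theta-1)^2/4$. So $D_A^2u$ itself can be positive, while \eqref{eq:key} holds with equality in the limit.
\end{enumerate}

\end{document}
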